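# MEASURES OF DISPERSION FOR SUMS WITHOUT UNIMODALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** When each of several independent symmetric errors becomes more dispersed in Birnbaum's sense, so does their sum if the errors are unimodal, but not in general. We ask how insensitive to heavy tails a measure of dispersion can be if its value at the sum is nevertheless never to decrease. The answer is given by $m(X)=E\min(|X|,|X'|)$, where $X'$ is an independent copy of $X$. Every such measure that is positive at the uniform distribution is at least a positive multiple of $m$, and hence is not robust. Conversely, we construct one that is at most a multiple of $m$. The critical tail is therefore $t^{-1/2}$, whereas convexity arguments stop at $t^{-1}$. The estimator of the new measure is asymptotically normal if $E|X|^{2/3}<\infty$ and has a bounded influence function if $E|X|<\infty$. Over symmetric distributions with finite fourth moment, the infimum of its efficiency relative to the standard deviation is $1/16$.

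*Key words and phrases.* Dispersion, peakedness, convolution, unimodality, contraction principle, robustness, gross error model, energy distance.

## 1. The dispersion of a sum

The distributions to be compared are symmetric about zero, and a prime denotes an independent copy. Write $X\preceq Y$, and call $Y$ more dispersed than $X$, if $|Y|$ is stochastically larger than $|X|$ (Birnbaum (1948)). Following Bickel and Lehmann (1976), cited below as BL, a *measure of dispersion* is a functional $\tau\ge0$ of the distribution such that

$$\tau(aX)=a\tau(X)\quad(a>0),\qquad \tau(X)\le\tau(Y)\quad\text{if } X\preceq Y. \tag{1.1}$$

We allow the value $+\infty$ at unbounded variables. Throughout, $U$ is uniform on $(-1,1)$, and $\tau$ is called *nondegenerate* if $\tau(U)>0$. A degenerate measure vanishes at every bounded unimodal distribution.

Suppose that an error is the sum of independent components, and that each component becomes more dispersed. One would not want the reported dispersion of the total to go down. We call $\tau$ *sum-monotone* if, for every $k$, independent $X_1,\dots,X_k$ and independent $Y_1,\dots,Y_k$,

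$$\tau(X_1+\dots+X_k)\le\tau(Y_1+\dots+Y_k)\quad\text{whenever } X_i\preceq Y_i \text{ for all } i. \tag{1.2}$$

A special case concerns the average of two observations from one population:

$$\tau(X+X')\le\tau(Y+Y')\quad\text{whenever } X\preceq Y. \tag{1.3}$$

For unimodal components the sums are themselves ordered, by a lemma of Birnbaum which is extended in Theorem 1 of BL. The inequality (1.2) then holds for every measure. Without unimodality it is a real restriction. If $\eta=\pm1$ with equal probabilities, then $\eta+\eta'$ vanishes half the time, while $\eta+0$ never does. This example shows that the $p$th power deviation $(E|X|^p)^{1/p}$ is not sum-monotone for $0<p<1$.

For $p\ge1$ it is sum-monotone, because $x\mapsto E|x+Z|^p$ is even and convex when $Z$ is symmetric. The same reasoning covers every measure that is monotone in the convex order. By Jensen's inequality, however, such a measure is at least $\tau(\eta)E|X|$, so if nondegenerate it is infinite at the Cauchy distribution.

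Is there a robust sum-monotone measure? If not, does one at least exist without a first moment? We shall see that the answers are no and yes, and that the exact boundary is set by

$$m(X)=E\min(|X|,|X'|)=\int_0^\infty P(|X|>t)^2\,dt. \tag{1.4}$$

This is the member of the class (1.10) of BL with $\gamma=1$ and $d\Lambda(t)=2(1-t)\,dt$. It is not itself sum-monotone, since $m(\eta)=1$ and $m(\eta+\eta')=\frac12$. In Section 2 we show that (1.3) alone forces $\tau\ge\tau(U)m/136$. In Section 3 we construct a nondegenerate measure which satisfies (1.2) in full and is bounded by a multiple of $m$. Sections 4 and 5 treat its estimation.

Earlier work on Birnbaum's lemma has mostly taken one of two directions. Sherman (1955) and Kanter (1977) retain unimodality and pass to higher dimensions. Others drop unimodality and settle for a weaker comparison of the tails of the sums. Kahane's contraction principle does so with a factor 2; see Kwapień and Woyczyński (1992), and for further tail bounds Pruss (1997), Mattner (2006), and Bednorz and Tkocz (2020). Such bounds do not decide for which functionals the inequality holds exactly, and that question does not seem to have been raised. A conflict between robustness and good behavior under addition is known for convex risk measures (Cont, Deguest and Scandolo (2010); Krätschmer, Schied and Zähle (2014)). There convexity is assumed, and the barrier is the first moment.

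## 2. Nonexistence of a robust measure

**Theorem 1.** *If a measure of dispersion $\tau$ satisfies (1.3), then for every symmetric $W$,*

$$\tau(W)\ \ge\ \frac{\tau(U)}{136}\,m(W), \tag{2.1}$$

*with the convention $0\cdot\infty=0$.*

The proof uses the fact that two gross errors of equal size and opposite sign cancel. If a cluster of gross errors is split in two, some cancellations are spoiled, and the sum becomes more dispersed near the origin. The central part of the distribution can then be shrunk a little without making the sum less dispersed. Repetition removes the central part altogether. The following lemma gives one step.

Let $U$, $\eta$ and $V$ be independent, with $V$ uniform on $(0,1)$. For $0\le h\le1$ put

$$B_h=\operatorname{sign}(U)\,(|U|-h)_+ .$$

Thus $B_0=U$ and $B_1=0$. Moreover $|B_{h+\Delta}-B_h|\le\Delta$, and the probabilities which $B_h$ and $B_{h+\Delta}$ assign to any set differ by at most $\Delta$.

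**Lemma 1.** *Let $0\le 2q\le p\le1$ and $0\le\Delta\le\min(q^2/2,\,1-h)$. Let $A\ge1$ be a nonincreasing function of $V$ which is constant on $\{V<2q\}$. Define*

$$
(X,Y)=\begin{cases}\big(\eta A,\ \ \eta(A+\Delta+2I_{[V<q]})\big)&\text{if } V<p,\\[2pt] \big(B_h,\ \ B_{h+\Delta}\big)&\text{if } V\ge p.\end{cases}
$$

*Then $X+X'\preceq Y+Y'$.*

*Proof.* Construct $(X',Y')$ from a copy $(U',\eta',V')$, and let $H$ be the event $\{\min(V,V')<p\}$. We first show that

$$|Y+Y'|\ge|X+X'|\quad\text{on } H. \tag{2.2}$$

We may suppose that $V\le V'$. There are three cases.

(a) If $V<p\le V'$, then, since $A\ge1\ge|B_h'|$,
$$|X+X'|=A+\eta B_h'\le A+\Delta+\eta B'_{h+\Delta}\le|Y+Y'|.$$

(b) If $V'<p$ and $\eta=\eta'$, then $|Y+Y'|\ge A+A'=|X+X'|$.

(c) If $V'<p$ and $\eta=-\eta'$, then, since $A\ge A'$,
$$|X+X'|=A-A',\qquad |Y+Y'|=A-A'+2I_{[V<q\le V']}.$$

This proves (2.2). Consider now the event that $\eta=-\eta'$, one of $V,V'$ lies in $(0,q)$, and the other lies in $(q,2q)$. It is contained in $H$ and has probability $q^2$. On it, $X+X'=0$ and $|Y+Y'|=2$. Hence the contribution of $H$ to

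$$P(|Y+Y'|>t)-P(|X+X'|>t)$$

is at least $q^2$ for $0\le t<2$, and is nonnegative for $t\ge2$.

Off $H$ the two sums are $B_{h+\Delta}+B'_{h+\Delta}$ and $B_h+B_h'$, and these variables are independent of $H$. The contribution of the complement of $H$ is therefore at least $-2\Delta\ge-q^2$ for $t<2$, and is zero for $t\ge2$. □

*Proof of Theorem 1.* By scale equivariance it suffices to show that $m(W)>136$ implies $\tau(W)\ge\tau(U)$. Let $S(t)=P(|W|>t)$ and

$$q_j=\tfrac14S(4j+4),\qquad j=1,2,\dots.$$

The $q_j$ are nonincreasing, and

$$\sum_{j\ge1}q_j^2\ \ge\ \frac1{64}\int_8^\infty S(t)^2dt\ \ge\ \frac{m(W)-8}{64}\ >\ 2 .$$

We can therefore choose $n$ and $0=h_0\le h_1\le\dots\le h_n=1$ with $h_j-h_{j-1}\le q_j^2/2$. For $0\le j\le n$ let $N_j$ be the number of $i\in\{1,\dots,j\}$ with $V<2q_i$, and put

$$X_j=\begin{cases}\eta(1+h_j+2N_j)&\text{if } V<2q_1,\\ B_{h_j}&\text{otherwise.}\end{cases}$$

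For $1\le j\le n$ apply Lemma 1 with

$$p=2q_1,\quad q=q_j,\quad h=h_{j-1},\quad \Delta=h_j-h_{j-1},\quad A=1+h_{j-1}+2N_{j-1}.$$

This $A$ is nonincreasing in $V$, and $N_{j-1}=j-1$ on $\{V<2q_j\}$. The variable $X$ of the lemma is $X_{j-1}$. Its variable $Y$, which we call $Y_j$, satisfies $|Y_j|\le|X_j|$, because $N_{j-1}+I_{[V<q_j]}\le N_j$. Using first (1.1) and then (1.3), we obtain

$$\tau(X_{j-1}+X_{j-1}')\le\tau(Y_j+Y_j')\le\tau(X_j+X_j'). \tag{2.3}$$

At the start of this chain, $|U|\le|X_0|$. Also $U\preceq U+U'$, since $(1-t/2)^2\ge1-t$. Hence

$$\tau(U)\le\tau(U+U')\le\tau(X_0+X_0').$$

At its end, $|X_n|=2+2N_n$ if $N_n\ge1$, and $X_n=0$ otherwise. Given $t\ge0$, let $j$ be the least positive integer with $4j+4>t$. Then

$$P(|X_n+X_n'|>t)\le2P(|X_n|>t/2)=2P(N_n\ge j)\le4q_j\le S(t).$$

Thus $\tau(X_n+X_n')\le\tau(W)$, and (2.3) completes the proof. □

Consider in particular the gross error model

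$$F_{\varepsilon,\lambda}(x)=(1-\varepsilon)F(x)+\varepsilon G(x/\lambda), \tag{2.4}$$

where $F$ and $G$ are symmetric and $G$ is not concentrated at zero. For standard normal $F$ and $G$ this is the Tukey model. By (1.4), $m(F_{\varepsilon,\lambda})\ge\varepsilon^2\lambda\,m(G)$, which gives the following.

**Corollary 1.** *If $\tau$ is nondegenerate and satisfies (1.3), then $\tau(F_{\varepsilon,\lambda})\to\infty$ whenever $\varepsilon^2\lambda\to\infty$. Hence $\tau$ is unbounded on every contamination neighborhood, and is weakly discontinuous at every distribution at which it is finite.*

**Remark 1.** Apart from $W$, all variables in the proof are bounded. The theorem therefore also applies to a measure defined only on a scale invariant class containing the bounded symmetric distributions.

**Remark 2.** The weaker demand that $\tau(X+Z)\ge\tau(Z)$ for independent $X$ and $Z$ has no such consequence. Let $\tau$ be the length of the shortest interval of probability at least $\frac34$. Convolution cannot decrease it. It satisfies (1.1), because such an interval has the form $[-a,c]$ with $a,c\ge0$, and its probability is $\frac12[P(|X|\le a)+P(|X|\le c)]$. Yet it stays bounded under any fixed amount $\varepsilon<\frac14$ of contamination.

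## 3. A measure which attains the bound

Let $L$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and independent of all other variables. For any random variable $X$ put

$$c_X(t)=E(1-\cos tX),\qquad Q(X)=E\,\frac{c_X(L)^2}{L^2},$$

and for $b>0$ define

$$\tau_b(X)=\inf\{s>0:\ Q(X/s)\le b^2\}, \tag{3.1}$$

the infimum of the empty set being $\infty$. For symmetric $X$ and an independent normal $N$ with mean 0 and variance $\frac12$, Parseval's identity gives

$$Q(X)=\sqrt{2\pi}\int[P(X+N\le t)-P(N\le t)]^2\,dt .$$

So $\tau_b(X)$ measures how much normal noise is needed to mask $X$, as judged by Cramér's distance. That distance, and the Fourier identity behind (3.3) below, are familiar from the theory of energy statistics (Székely and Rizzo (2013)). Other scale estimators based on the characteristic function were proposed by Markatou, Horowitz and Lenth (1995).

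**Theorem 2.** (i) *For every $b>0$, $\tau_b$ is a nondegenerate measure of dispersion, and*

$$\tau_b(X)\le\sqrt{\pi/2}\;b^{-2}\,m(X). \tag{3.2}$$

(ii) *If $b\le1/20$, then $\tau_b$ is sum-monotone.*

We begin with some formulas. By Tonelli's theorem $Q(X)=EK(X,X')$, where

$$K(x,w)=E\,\frac{(1-\cos xL)(1-\cos wL)}{L^2}.$$

Since $\int(1-\cos xt)t^{-2}dt=\pi|x|$, we have

$$\int\frac{(1-\cos xt)(1-\cos wt)}{t^2}\,dt=\pi\Big(|x|+|w|-\frac{|x+w|+|x-w|}2\Big)=\pi\min(|x|,|w|).$$

Bounding $\varphi$ by $\varphi(0)$ now gives

$$0\le K(x,w)\le\sqrt{\pi/2}\,\min(|x|,|w|). \tag{3.3}$$

From $E[\sin(xL)/L]=\sqrt{2\pi}\,(\Phi(x)-\frac12)$ we find that $\partial K(x,w)/\partial x=\sqrt{2\pi}\,\psi_w(x)$, where

$$\psi_w(x)=\Phi(x)-\frac{\Phi(x+w)+\Phi(x-w)}2=\frac12\int_0^{|w|}[\varphi(x-u)-\varphi(x+u)]\,du . \tag{3.4}$$

The function $\psi_w$ is odd. For $x\ge0$, $\psi_w(x)$ is nonnegative and nondecreasing in $|w|$. In particular, $K$ is a nondecreasing function of $|x|$ and of $|w|$. We write $\psi_W(x)$ for the average of $\psi_w(x)$ over the distribution of a random variable $W$.

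The concentration of a variable near zero will be measured by

$$\delta(X)=E\,c_X(L)=E\big(1-e^{-X^2/2}\big).$$

Two lemmas are needed, of which the second takes the place of unimodality.

**Lemma 2.** *For any random variables $W$ and $Z$, and all $x$,*

$$\text{(a) }\ \delta(W)^2\le Q(W),\qquad \text{(b) }\ |\psi_W(x)|\le .6\,\delta(W),\qquad \text{(c) }\ E[c_W(L)c_Z(L)]\le3\,\delta(W)\delta(Z).$$

*Proof.* Part (a) is the Schwarz inequality for $c_W(L)/|L|$ and $|L|$.

Since $\sup|\varphi'|<\frac14$, (3.4) gives $|\psi_w(x)|\le\frac12\min(1,w^2/4)$. By concavity, $1-e^{-w^2/2}\ge(1-e^{-2})\min(1,w^2/4)$. As $1/[2(1-e^{-2})]<.6$, part (b) follows.

For (c), put $a=e^{-w^2/2}$. Then

$$E(1-\cos wL)^2=\tfrac12(3-4a+a^4)=\tfrac12(1-a)^2(3+2a+a^2)\le3(1-a)^2 .$$

The Schwarz inequality now gives (c) when $W$ and $Z$ are constants. The general case follows by integration. □

**Lemma 3.** *Let $Z$ and $W$ be symmetric, with $\delta(Z)\le.1$, $\delta(W)\le.1$, and*

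$$P(Z>x)\le P(|W|>x)\quad\text{for all } x\ge0. \tag{3.5}$$

*Then $g(x)=E\,\psi_W(x+Z)$ is nonnegative for all $x\ge0$.*

*Proof.* Suppose first that $0\le x\le1.18$. By symmetry $g(0)=0$, and

$$\delta(x+Z)=1-e^{-x^2/2}E\big[e^{-Z^2/2}\cosh xZ\big]\le\delta(Z)+x^2/2 .$$

Since $\psi_W'(y)=\varphi(0)E[c_W(L)\cos yL]$, Lemma 2(c) yields

$$g'(x)=\varphi(0)\big\{\delta(W)-E[c_W(L)c_{x+Z}(L)]\big\}\ge\varphi(0)\,\delta(W)\,\big(.7-\tfrac32x^2\big).$$

Therefore $g(x)\ge\varphi(0)\delta(W)\,x\,(.7-x^2/2)\ge0$.

Now let $x>1.18$, so that $\Phi(x)>.88$. Write $g(x)=E\psi_W(x-Z)$ and $r=P(Z>x)$. On $\{Z>x\}$ we have $\psi_W(x-Z)\ge-.06$ by Lemma 2(b). On $\{Z\le x\}$, the monotonicity of $\psi_w$ in $|w|$ and (3.5) give

$$\psi_W(x-Z)\ge P(|W|>x)\,\psi_x(x-Z)\ge r\,\psi_x(x-Z).$$

Because $\psi_x(x-Z)\le0$ on $\{Z>x\}$, it follows that

$$g(x)\ge r\,\big[E\psi_x(x-Z)-.06\big].$$

Finally, $E\Phi(-Z)=\frac12$ and $E\Phi(x-Z)=\Phi(x)-\psi_Z(x)$ by symmetry. Hence, by (3.4) and Lemma 2(b),

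$$E\psi_x(x-Z)=\Phi(x)-\psi_Z(x)-\tfrac12E\Phi(2x-Z)-\tfrac14\ \ge\ .88-.06-.75=.07 .$$

Thus $g(x)\ge0$. □

*Proof of Theorem 2.* (i) Scale equivariance is immediate from (3.1). Monotonicity follows from that of $K$, and (3.2) follows from (3.3). A change of variable gives

$$Q(X/s)=\frac1s\int\frac{c_X(t)^2}{t^2}\,\varphi(st)\,dt, \tag{3.6}$$

and $\int c_X(t)^2t^{-2}dt=\pi m(X)$. If $0<m(X)<\infty$, the right side of (3.6) is thus a smooth function of $s$ which decreases strictly from $\infty$ to $0$. Then $\tau_b(X)$ is the unique positive root of $Q(X/s)=b^2$. In particular $\tau_b(U)>0$.

(ii) We may replace the summands in (1.2) one at a time, and we may divide all of them by $s$. It is therefore enough to prove the following: if $X\preceq Y$, if $Z$ is symmetric and independent of both, and if $Q(Y+Z)\le1/400$, then

$$Q(X+Z)\le Q(Y+Z). \tag{3.7}$$

We use the simplest case of the contraction principle,

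$$P(|X+Z|>t)\le P(|X|+|Z|>t)\le P(|Y|+|Z|>t)\le2P(|Y+Z|>t). \tag{3.8}$$

Applied to the pairs $0\preceq X$ and $0\preceq Y$, it also gives

$$P(|Z|>t)\le2P(|X+Z|>t),\qquad P(|Z|>t)\le2P(|Y+Z|>t). \tag{3.9}$$

By Lemma 2(a), $\delta(Y+Z)\le.05$. By (3.8) and (3.9), $\delta(X+Z)$ and $\delta(Z)$ are then at most $.1$. Let $W$ be independent of $X,Y,Z$, with distribution the average of those of $X+Z$ and $Y+Z$. Then $\delta(W)\le.1$, and (3.9) implies (3.5). So Lemma 3 applies.

Put $J(x)=EK(x+Z,W)$. By (3.8), (3.9) and the monotonicity of $K$, the expectation of $K$ is at most $4Q(Y+Z)$ whenever its arguments are independent and each is distributed as $Z$, $X+Z$ or $Y+Z$. Hence $Q(X+Z)$, $J(0)$, $EJ(X)$ and $EJ(Y)$ are finite. Since $K$ is symmetric in its arguments, the mixed terms cancel in the difference of the last two, and

$$Q(Y+Z)-Q(X+Z)=2\,[EJ(Y)-EJ(X)]. \tag{3.10}$$

The function $J$ is even. Since $\partial K/\partial x$ is bounded, we may differentiate under the expectation, and Lemma 3 gives $J'(x)=\sqrt{2\pi}\,g(x)\ge0$ for $x\ge0$. As $X\preceq Y$, the right side of (3.10) is nonnegative. This proves (3.7). □

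Together, the two theorems answer the questions of Section 1.

**Corollary 2.** *Let $0<b\le1/20$.*

(i) *Every nondegenerate sum-monotone measure is at least a positive multiple of $\tau_b$.*

(ii) *A nondegenerate sum-monotone measure which is finite at a given symmetric $X$ exists if and only if $\int_0^\infty P(|X|>t)^2dt<\infty$. The single measure $\tau_b$ serves for all such $X$.*

(iii) *In the model (2.4), let $m(F)$ and $m(G)$ be finite and positive, and let $\varepsilon\to0$. Then $\tau_b(F_{\varepsilon,\lambda})$ stays bounded if and only if $\varepsilon^2\lambda$ does, and it tends to $\tau_b(F)$ if $\varepsilon^2\lambda\to0$.*

*Proof.* Parts (i) and (ii) follow from Theorems 1 and 2. So does the first assertion of (iii), since

$$\varepsilon^2\lambda\, m(G)\le m(F_{\varepsilon,\lambda})\le2m(F)+2\varepsilon^2\lambda\, m(G).$$

For the second, let $X$, $Y$, $X_\varepsilon$ have distributions $F$, $G$, $F_{\varepsilon,\lambda}$. The function $c_X$ is linear in the distribution, and $Q^{1/2}$ is a norm of it. For each $s>0$, therefore,

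$$|Q(X_\varepsilon/s)^{1/2}-Q(X/s)^{1/2}|\le\varepsilon\, Q(X/s)^{1/2}+\varepsilon\, Q(\lambda Y/s)^{1/2},$$

which tends to zero by (3.3). The strict monotonicity of (3.6) gives the result. □

The condition in (ii) holds when $E|X|^{1/2}<\infty$, because $m(X)\le(E|X|^{1/2})^2$. For the $t$-distribution with $f$ degrees of freedom it holds exactly when $f>\frac12$. The Cauchy distribution is thus well inside the permitted range. By (iii), a small fraction $\varepsilon$ of gross errors has a negligible effect on $\tau_b$ as long as their size is $o(\varepsilon^{-2})$. The corresponding sizes are $o(\varepsilon^{-1})$ for the mean deviation and $o(\varepsilon^{-1/2})$ for the standard deviation.

**Remark 3.** The constants $136$ and $1/20$ were chosen to keep the proofs short. We have not determined their best values.

## 4. Estimation

In the remaining sections $b>0$ is arbitrary. Let $X_1,\dots,X_n$ be a sample from $F$. The value $\hat\tau$ of $\tau_b$ at the empirical distribution is the unique root of

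$$\hat Q(s)=\frac1{n^2}\sum_{i,j}K(X_i/s,X_j/s)=b^2,$$

unless all observations vanish, in which case $\hat\tau=0$. We choose the unit of measurement so that $\tau_b(F)=1$. The asymptotic variance is then also the standardized asymptotic variance by which BL compare measures. With $X$ distributed according to $F$, put

$$\ell(x)=EK(x,X),\qquad D=-\frac{d}{ds}Q(X/s)\Big|_{s=1}.$$

From the definition of $\tau_b$ and from (3.6),

$$E\ell(X)=b^2,\qquad D=b^2+E\,c_X(L)^2 . \tag{4.1}$$

Implicit differentiation of the equation $Q=b^2$ gives the influence function $2[\ell(x)-b^2]/D$. By (3.3), $0\le\ell(x)\le\sqrt{\pi/2}\,E|X|$. *The influence function is therefore bounded whenever $E|X|<\infty$.* This is consistent with Corollary 1, since the term $\varepsilon^2\lambda$ is not seen by a first derivative in $\varepsilon$.

**Theorem 3.** *Let $F$ be symmetric about zero with $0<E|X|^{2/3}<\infty$, and scaled so that $\tau_b(F)=1$. Then $\sqrt n(\hat\tau-1)$ is asymptotically normal with mean zero and (possibly zero) variance*

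$$v_b^2(F)=4\operatorname{Var}\ell(X)/D^2. \tag{4.2}$$

*The same is true if the observations are first centered at an estimate $\hat\mu$ for which $\sqrt n\,\hat\mu$ is bounded in probability.*

*Proof.* Fix $u$, let $s_n=1+u/\sqrt n$, and take $n$ so large that $s_n\ge\frac12$. The events $\{\hat\tau\le s_n\}$ and $\{\hat Q(s_n)\le b^2\}$ coincide. It is thus enough to show that

$$\sqrt n\,[\hat Q(s_n)-b^2]\to N\big(-uD,\ 4\operatorname{Var}\ell(X)\big)\quad\text{in law.} \tag{4.3}$$

Let $\xi_i(t)=[1-\cos(tX_i/s_n)]/t$, let $\|\cdot\|$ be the norm of $L^2(\varphi(t)dt)$, and put $\ell_n(x)=EK(x/s_n,X/s_n)$. Since $\hat Q(s_n)=\|n^{-1}\sum\xi_i\|^2$,

$$\hat Q(s_n)=Q(X/s_n)+\frac2n\sum_i[\ell_n(X_i)-E\ell_n(X)]+\Big\|\frac1n\sum_i\xi_i-E\xi_1\Big\|^2. \tag{4.4}$$

The first term is $b^2-uD/\sqrt n+o(n^{-1/2})$. By (3.3), $\ell_n(x)\le C|x|^{1/3}E|X|^{2/3}$, where $C$ denotes an absolute constant. Hence $\ell_n\to\ell$ in $L^2(F)$ by dominated convergence, and $\sqrt n$ times the second term tends in law to $N(0,4\operatorname{Var}\ell(X))$.

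For the third term let $\xi_i^*=\xi_iI_{[|X_i|\le n^{3/2}]}$. Since $nP(|X|>n^{3/2})\to0$, all $\xi_i^*$ equal $\xi_i$ with probability tending to one. By (3.3) and dominated convergence,

$$E\Big\|\frac1n\sum_i\xi_i^*-E\xi_1^*\Big\|^2\le\frac Cn\,E\big[|X|;\,|X|\le n^{3/2}\big]=o(n^{-1/2}).$$

If $|x|$ and $|y|$ exceed $n^{3/2}$, then $\min(|x|,|y|)\le n^{-1/2}|xy|^{2/3}$. Therefore

$$\|E\xi_1-E\xi_1^*\|^2\le Cn^{-1/2}\big(E[|X|^{2/3};\,|X|>n^{3/2}]\big)^2=o(n^{-1/2}).$$

The third term of (4.4) is thus $o_P(n^{-1/2})$, which proves (4.3).

All second derivatives of $K$ are bounded by 2 in absolute value. Centering at $\hat\mu$ therefore changes $\hat Q(s_n)$ by

$$-\frac{2\hat\mu}{s_n}\cdot\frac1{n^2}\sum_{i,j}\frac{\partial K}{\partial x}(X_i/s_n,X_j/s_n)+O(\hat\mu^2).$$

The function $\partial K/\partial x$ is bounded, odd in its first argument and even in its second. So the double average has mean zero and variance $O(1/n)$. The change is $o_P(n^{-1/2})$, and (4.3) remains valid. □

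## 5. Comparison with the standard deviation

The standardized asymptotic variance of the standard deviation is $\operatorname{Var}(X^2)/[4(EX^2)^2]$ (BL, (2.4)). Its ratio to (4.2) is the efficiency $e_b(F)$ of $\hat\tau$. BL showed that the infimum of the efficiency is zero for trimmed standard deviations, and is $p^2/4$ for the $p$th power deviation with $1\le p<2$. For $\tau_b$ we find the value of this expression at $p=\frac12$.

**Theorem 4.** *For every $b>0$, the infimum of $e_b(F)$ over the symmetric $F$ with $0<\operatorname{Var}(X^2)<\infty$ is $1/16$.*

*Proof.* By (3.4), $\psi_w'(x)=\varphi(x)(1-e^{-w^2/2}\cosh wx)$. Let $w\neq0$. On $x>0$ this derivative is positive and decreasing up to its only zero, and is negative afterwards. So $\psi_w$ is first concave and then decreasing, and it is never negative. It follows that $\psi_w(x)/x$ is nonincreasing. The same is then true of

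$$\frac{\ell(x)}{x^2}=\sqrt{2\pi}\int_0^1u\,\frac{\psi_X(ux)}{ux}\,du .$$

We now use a standard single crossing argument. For $x\ge0$ let $f_1(x)=\ell(x)/b^2$ and $f_2(x)=x^2/EX^2$. Both functions are continuous and nondecreasing, and $Ef_i(|X|)=1$. Since $f_1/f_2$ is nonincreasing, there is an $x_0>0$ with $f_2\le f_1$ to its left and $f_2\ge f_1$ to its right. Hence

$$(f_2-f_1)\,[f_1+f_2-f_1(x_0)-f_2(x_0)]\ge0 .$$

Taking expectations gives $Ef_1^2(|X|)\le Ef_2^2(|X|)$. By (4.1) and (4.2),

$$e_b(F)=\frac{D^2}{16\,b^4}\cdot\frac{\operatorname{Var}f_2(|X|)}{\operatorname{Var}f_1(|X|)}\ \ge\ \frac1{16}\Big(1+\frac{E\,c_X(L)^2}{b^2}\Big)^2\ \ge\ \frac1{16}. \tag{5.1}$$

To see that the bound is sharp, let $|X|$ equal a positive constant with probability $\varepsilon$, and zero otherwise. Then $f_1(|X|)=f_2(|X|)$, so the first inequality in (5.1) is an equality. Since $c_X\le2\varepsilon$, the efficiency tends to $1/16$ as $\varepsilon\to0$. □

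**Remark 4.** At the normal distribution the loss is slight. If $F$ is normal with variance $\theta$, the condition $\tau_b(F)=1$ reads

$$2\sqrt{1+\theta}-\sqrt{1+2\theta}-1=b^2 .$$

Expanding $\operatorname{Cov}(\cos sX,\cos tX)=e^{-\theta(s^2+t^2)/2}(\cosh\theta st-1)$ in (4.2) gives

$$v_b^2=\sum_{j\ge1}\frac{\theta^{2j-2}}{(2j)!}\Big(\frac{a_j}{a_1}\Big)^2,\qquad a_j=E(L^{2j-2})\big[(1+\theta)^{\frac12-j}-(1+2\theta)^{\frac12-j}\big].$$

For the sum-monotone choice $b=1/20$ one finds $\theta\approx.108$ and $v_b^2\approx.503$, an efficiency of about $.99$.
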